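# Maximal Constraint Spaces in Semi-infinite Linear Programming–Their Existence and Their Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a semi-infinite linear program has the strong duality and dual pricing properties depends on the constraint space over which its dual is formed. Basu, Martin, and Ryan set out to make this space as large as possible, and Zhang proposed a space $W$ as the largest one available without further structure. We ask which functions can be added to *every* constraint space without destroying strong duality. For any program with a finite optimal value, we prove that these functions form an explicit space $W^\sharp$, that maximal spaces with strong duality exist, and that $W^\sharp$ is their intersection. We have $W^\sharp=W$ if the finite support dual does not attain the primal value, the right-hand side lies in $W$, and the feasible set has an interior point. Without an interior point, $W^\sharp$ can be strictly larger. We also prove that every program with a finite optimal value has a maximal space with dual pricing. Zorn's lemma does not apply directly: whenever the finite support dual does not attain the primal value, some space with strong duality lies in no maximal one.

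**Keywords.** Semi-infinite programming; Constraint space; Strong duality property; Dual pricing property; Positive extension.

## 1 Introduction

The Basu-Martin-Ryan paper [4] treats the constraint space of a semi-infinite linear program as a modeling choice. It shows that strong duality and dual pricing hold on the smallest constraint space, and it sets the goal of enlarging that space as far as possible. Zhang [11] introduces the space $W$ of all right-hand sides $r$ for which both $r$ and $-r$ give a finite optimal value, and proves strong duality on $W$ for right-hand sides in $W$. Remark 3 of [11] expresses the belief that no larger space can be handled without additional structure.

These papers give conditions under which a particular space works. The space is also fixed in advance in the extension theorems of Bauer [5] and Anger and Lembcke [2], and in the recent duality results of Khanh et al. [9]. To our knowledge, the existence of maximal constraint spaces has not been addressed. We study the family of all spaces that work, starting from a question that gives Zhang's belief a precise meaning:

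*Which functions can be added to every constraint space with strong duality without destroying this property?*

We call these functions *safe*. For a program with a finite optimal value, Theorem 2 gives a formula for the set of safe functions and identifies it with the intersection of the maximal spaces with strong duality. Theorem 4 shows that a maximal space with dual pricing also exists.

Now suppose that the finite support dual does not attain the primal value. Then there are at least $2^{2^{\aleph_0}}$ maximal spaces with strong duality, so there is no largest one. Moreover, some space with strong duality lies in no maximal one (Theorem 5). If in addition the right-hand side lies in $W$ and the feasible set has an interior point, Zhang's belief is correct in two senses: $W$ is exactly the set of safe functions, and it is exactly the set of feasible right-hand sides in some maximal space (Corollaries 1 and 2). Example 2 shows that both conclusions can fail without an interior point.

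Let $I$ be any set, let $a^1,\dots,a^n,b\in\mathbb R^I$ and $c\in\mathbb R^n$, and write $Ax=\sum_k x_ka^k$. Inequalities between functions are pointwise. The primal problem is
$$(SILP(b))\qquad \inf\ c^Tx\quad\text{subject to}\quad Ax\ge b. \tag{1}$$
Its optimal value $OV(b)$ is **assumed finite throughout**. We call $r\in\mathbb R^I$ *feasible* if $(SILP(r))$ is feasible. A *constraint space* [1, 4] is a subspace $Y$ of $\mathbb R^I$ containing $U=\operatorname{span}(a^1,\dots,a^n,b)$. It determines the dual
$$(DSILP(Y,b))\qquad \sup\ \psi(b)\quad\text{subject to}\quad \psi(a^k)=c_k,\ k=1,\dots,n, \tag{2}$$
where $\psi$ ranges over the positive linear functionals on $Y$. Weak duality says that $\psi(r)\le OV(r)$ for every dual feasible $\psi$ and every $r\in Y$.

By [4, Theorem 4.1] or [11, Theorem 2], the equations $\varphi(a^k)=c_k$ and $\varphi(b)=OV(b)$ define a positive linear functional $\varphi$ on $U$. The two properties of [4] can therefore be stated as follows.

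**Definition 1** *A constraint space $Y$ is an* SD space *if $\varphi$ has a positive extension to $Y$. Such an extension $\psi$* prices *$d\in Y$ if $OV(b+\epsilon d)=\psi(b+\epsilon d)$ for all small $\epsilon\ge0$. A constraint space $Y$ is a* DP space *if every $d\in Y$ with $b+d$ feasible is priced by some positive extension of $\varphi$ to $Y$.*

Every DP space is an SD space, and both properties pass to smaller constraint spaces. "Maximal" always refers to inclusion. A change of variables gives
$$OV(\lambda r+Ax)=\lambda\, OV(r)+c^Tx\qquad(\lambda>0), \tag{3}$$
so $\varphi$ prices every element of $U$, and $U$ is a DP space.

Let $\mathbb R^{(I)}_+$ be the cone of nonnegative functions with finite support, and put $\langle v,r\rangle=\sum_i v(i)r(i)$. The finite support dual attains $OV(b)$ exactly when $\varphi=\langle v,\cdot\rangle$ on $U$ for some $v\in\mathbb R^{(I)}_+$. We write $1_S$ for the indicator of $S$, $\delta_i$ for $1_{\{i\}}$, and $e_i$ for evaluation at $i$. For a subspace $Y$ of $\mathbb R^I$, define
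$$[Y]=\{r\mid y\le r\le y'\text{ for some }y,y'\in Y\},\qquad J(Y)=\{r\mid |r|\le y\text{ for some }y\in Y\}.$$
The next lemma is a form of the classical extension theorem of M. Riesz and Kantorovich.

**Lemma 1** *(i) $[Y]=Y+J(Y)$, $J([Y])=J(Y)$, and every nonnegative element of $[Y]$ lies in $J(Y)$.*

*(ii) If $Y\subseteq Z$ and $J(Z)=J(Y)$, for instance if $Z=[Y]$, then every positive functional on $Y$ has a positive extension to $Z$.*

*(iii) Let $Y$ be a constraint space. If a positive functional on $J(Y)$ agrees with $\varphi$ on $U\cap J(Y)$, then it and $\varphi$ have a common positive extension to $[Y]$.*

**Proof:** If $y\le r\le y'$, then $|r-y|\le y'-y$. This and the definitions give (i).

For (ii), let $\psi$ be positive on $Y$. The function $r\mapsto\inf\{\psi(y)\mid y\in Y,\ y\ge r\}$ is finite and sublinear on $[Y]$, equals $\psi$ on $Y$, and is nonpositive for $r\le0$. The Hahn-Banach theorem gives a positive extension to $[Y]$. Any further linear extension to $[Z]$ is positive, since the nonnegative elements of $[Z]$ lie in $J(Y)$.

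For (iii), the two functionals define a linear functional on $U+J(Y)$. By (i), any linear extension of it to $[Y]$ is positive. □

Thus $[U]$ is an SD space, and every maximal SD space $M$ satisfies $M=[M]$. If $r$ and $-r$ are both feasible, then $r\in[U]$, and weak duality shows that $OV(r)$ and $OV(-r)$ are finite. Hence
$$W=[\operatorname{span}(a^1,\dots,a^n)]\subseteq[U],\qquad\text{with equality if } b\in W .$$

## 2 The largest safe constraint space

**Definition 2** *A function $r\in\mathbb R^I$ is* safe *if $Y+\mathbb Rr$ is an SD space for every SD space $Y$. A subspace $V$ of $U$ is an* obstruction *if there is no $v\in\mathbb R^{(I)}_+$ with $\varphi=\langle v,\cdot\rangle$ on $V$.*

A subspace of $U$ that contains an obstruction is an obstruction. So obstructions exist exactly when $U$ is one, that is, when the finite support dual does not attain $OV(b)$.

For each subspace $V$ of $U$, choose a basis $u_1,\dots,u_l$ and put $h_V=|u_1|+\dots+|u_l|$. Define
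$$W^\sharp=\bigcap_{V\text{ an obstruction}}[U+\mathbb Rh_V], \tag{4}$$
with $W^\sharp=\mathbb R^I$ if there is no obstruction. This space does not depend on the bases, and $W\subseteq[U]\subseteq W^\sharp$. We will prove that it is the set of safe functions.

For $H\ge0$, let $L(H)=\{r\mid |r|\le CH\text{ for some }C\}$. We call $\nu:I\to[1,\infty)$ an *escape function for $H$* if
$$\inf_m\psi(H1_{\{\nu>m\}})>0$$
for every positive functional $\psi$ on $L(H)$ that agrees with $\varphi$ on $U\cap L(H)$. Let $G$ be the set of nondecreasing unbounded functions from $[1,\infty)$ to itself. If $\nu$ is an escape function, then so is $g(\nu)$ for every $g\in G$.

**Lemma 2** *If $U\cap L(H)$ is an obstruction, then $H$ has an escape function. If $\nu$ is an escape function for $H$ and $Y$ is an SD space, then $H\nu\notin[Y]$.*

**Proof:** Put $V=U\cap L(H)$ and $Q_1=I$. Given $Q_j$, let $C_j$ be the convex cone in the dual of $V$ generated by $0$ and the $e_i$ with $i\in Q_j$. By assumption, $\varphi|_V\notin C_j$. If $\varphi|_V\in\operatorname{span}C_j$, separation within this span gives $u_j\in V$ that is nonnegative and not identically zero on $Q_j$, with $\varphi(u_j)\le0$. In that case put $Q_{j+1}=\{i\in Q_j\mid u_j(i)=0\}$.

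The dimension of $\operatorname{span}C_j$ drops at each step, so we reach an index $s$ with $\varphi|_V\notin\operatorname{span}C_s$. Choose $u_s\in V$ that vanishes on $Q_s$ and has $\varphi(u_s)=1$. Let $\nu=\max\{1,H/u_j\}$ on $Q_j\setminus Q_{j+1}$ for $j<s$, and let $\nu=1$ on $Q_s$.

Suppose that $\psi$ is positive on $L(H)$, agrees with $\varphi$ on $V$, and has $\inf_m\psi(H1_{\{\nu>m\}})=0$. We show by induction that $\psi$ annihilates every element of $L(H)$ that vanishes on $Q_j$. This is trivial for $j=1$. If it holds for $j<s$, then the inequality
$$H1_{I\setminus Q_{j+1}}\le mu_j+H1_{\{\nu>m\}}\quad\text{on }Q_j$$
gives $\psi(H1_{I\setminus Q_{j+1}})\le\psi(H1_{\{\nu>m\}})$ for all $m$, which proves it for $j+1$. For $j=s$ we obtain $\varphi(u_s)=0$, a contradiction.

Finally, if $H\nu\in[Y]$, a positive extension $\psi$ of $\varphi$ to $[Y]$ satisfies $\psi(H1_{\{\nu>m\}})\le\psi(H\nu)/m$. This is impossible for an escape function. □

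The next lemma is the reason that functions outside $[U]$ can be safe. The functional it constructs need not extend a given functional on $Y$.

**Lemma 3** *Let $Y$ be an SD space and $V_1$ an obstruction. There is an obstruction $V$ such that $h_V\in J(Y+\mathbb Rh_{V_1})$ and $Y+\mathbb Rh_V$ is an SD space.*

**Proof:** Among the obstructions $V$ with $h_V\in J(Y+\mathbb Rh_{V_1})$, choose one that minimizes the dimension of $U\cap J(Y+\mathbb Rh_V)$. Write $h=h_V$, $J=J(Y+\mathbb Rh)$, and $E=U\cap J$. If $h\in[Y]$, Lemma 1(ii) finishes the proof. So assume that no element of $Y$ dominates $h$.

For $r\in J$, put
$$q(r)=\inf\{t\ge0\mid r^+\le y+th\text{ for some }y\in Y\}.$$
This function is finite and sublinear, and it vanishes for $r\le0$. For $u\in E$ we have $u^+-u^-\in Y$, so $q(u)=q(-u)$. Hence $q$ is a seminorm on $E$. Let $N\subseteq E$ be its kernel.

For $u\in N$ we have $q(|u|)\le q(u^+)+q(u^-)=0$. Thus $q(h_N)=0$, which implies $U\cap J(Y+\mathbb Rh_N)=N$. Moreover $N\ne E$. Otherwise $V\subseteq N$ and $q(h)=0$, so that $h\le y+h/2$ for some $y\in Y$, contrary to our assumption. Since $h_N\in J\subseteq J(Y+\mathbb Rh_{V_1})$, the choice of $V$ shows that $N$ is not an obstruction.

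Choose $v\in\mathbb R^{(I)}_+$ with $\varphi=\langle v,\cdot\rangle$ on $N$. Because $E$ is finite-dimensional, $\varphi-\langle v,\cdot\rangle\le Cq$ on $E$ for some $C\ge0$. Extend this difference to a linear functional $\chi\le Cq$ on $J$. Then $\chi$ is positive. So $\chi+\langle v,\cdot\rangle$ is positive on $J$ and agrees with $\varphi$ on $E$, and Lemma 1(iii) applies. □

Next we construct maximal SD spaces. A sequence $(v^m)$ in $\mathbb R^{(I)}_+$ is a *$\Delta$-sequence* if $\operatorname{supp}v^m=R\cup S_m$ for pairwise disjoint sets $R,S_1,S_2,\dots$. By the $\Delta$-system lemma of Erdős and Rado [7], every sequence whose supports have bounded size has such a subsequence.

**Theorem 1** *Let $V$ be an obstruction. Let $(v^m)$ be a $\Delta$-sequence such that $\langle v^m,u\rangle\to\varphi(u)$ for all $u\in U$ and $\langle v^m,h_V\rangle$ is bounded. For every free ultrafilter $p$ on $\mathbb N$,
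$$M_p=\{r\in\mathbb R^I\mid \textstyle\lim_p\langle v^m,r\rangle\text{ is finite}\}$$
is a maximal SD space. Different ultrafilters give different spaces.*

**Proof:** The functional $\lim_p\langle v^m,\cdot\rangle$ shows that $M_p$ is an SD space. Write $h=h_V$ and $\beta_m=\langle v^m,h1_{S_m}\rangle$. Then $L(h)\subseteq M_p$ and $(\beta_m)$ is bounded.

We claim that $\liminf\beta_m>0$. Otherwise, along a subsequence, $\beta_m\to0$ and $v^m(i)$ converges for each $i\in R$ with $h(i)>0$. Since $V\subseteq L(h)$, these finitely many limits represent $\varphi$ on $V$, which is impossible. After discarding finitely many terms, we may assume $\inf\beta_m>0$.

For $K\subseteq\mathbb N$, the function $\sum_{m\in K}mh1_{S_m}$ lies in $M_p$ exactly when $K\notin p$. So $M_p$ determines $p$.

Now suppose that $\psi$ is a positive extension of $\varphi$ to a space $Y\supsetneq M_p$. Choose $r\in Y$ such that $\omega_m=\langle v^m,r\rangle$ satisfies $\lim_p\omega_m=+\infty$, and put
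$$z=\sum_m\frac{\omega_m^+}{\beta_m}\,h1_{S_m}.$$
Then $\langle v^m,z\rangle=\omega_m^+$, so $z-r\in M_p$ and $z\in Y$.

Let $\nu$ be an escape function for $h$, and fix $t>0$. The set $K=\{m\mid\omega_m\ge t\beta_m\}$ belongs to $p$. Put $T=\bigcup_{m\in K}S_m$ and $w=h\nu1_{I\setminus T}$. For $m\in K$, only the finite set $R$ contributes to $\langle v^m,w\rangle$, so this number is at most a fixed multiple of $\langle v^m,h\rangle$. Hence $w\in M_p$. From
$$h1_{\{\nu>k\}}\le z/t+w/k$$
we get $\inf_k\psi(h1_{\{\nu>k\}})\le\psi(z)/t$. Letting $t\to\infty$ contradicts the choice of $\nu$. □

**Lemma 4** *Let $X$ be a finite-dimensional SD space and let $r\notin[X]$. There is a $\Delta$-sequence $(v^m)$ such that $\langle v^m,\cdot\rangle$ converges on $X$ to an extension of $\varphi$ and $|\langle v^m,r\rangle|\to\infty$.*

**Proof:** Replacing $r$ by $-r$ if necessary, assume that no element of $X$ dominates $r$. Then $\chi(\xi+tr)=t$, for $\xi\in X$, is a positive functional on $X+\mathbb Rr$.

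By the bipolar theorem, every positive functional on a finite-dimensional subspace of $\mathbb R^I$ is a limit of functionals $\langle v,\cdot\rangle$ with $v\in\mathbb R^{(I)}_+$. So we can choose $\bar v^m$ converging on $X$ to a positive extension of $\varphi$. By approximating large multiples of $\chi$, we can also choose $\hat v^m$ converging to zero on $X$ with $\langle\hat v^m,r\rangle\ge m+|\langle\bar v^m,r\rangle|$.

By Carathéodory's theorem, $\bar v^m+\hat v^m$ agrees on $X+\mathbb Rr$ with some $v^m\in\mathbb R^{(I)}_+$ supported on at most $\dim X+1$ points. A subsequence of $(v^m)$ is a $\Delta$-sequence. □

We can now answer the question of the Introduction.

**Theorem 2** *Maximal SD spaces exist, and*
$$W^\sharp=\{r\in\mathbb R^I\mid r\text{ is safe}\}=\bigcap\{M\mid M\text{ is a maximal SD space}\}.$$
*Moreover, $Y+W^\sharp$ is an SD space for every SD space $Y$. If the finite support dual does not attain $OV(b)$, there are at least $2^{2^{\aleph_0}}$ maximal SD spaces.*

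**Proof:** If there is no obstruction, then $\mathbb R^I$ is an SD space and the claims are clear. Assume that $U$ is an obstruction.

For an SD space $Y$, Lemma 3 gives an obstruction $V$ such that $[Y+\mathbb Rh_V]$ is an SD space. This space contains $Y+W^\sharp$. Hence $Y+W^\sharp$ is an SD space, and the elements of $W^\sharp$ are safe. A safe function clearly belongs to every maximal SD space.

Let $r\notin W^\sharp$, say $r\notin[U+\mathbb Rh_{V_1}]$ for an obstruction $V_1$. Lemma 3 with $Y=U$ gives an obstruction $V$ such that $X=U+\mathbb Rh_V$ is an SD space and $r\notin[X]$. The sequence of Lemma 4 satisfies the hypotheses of Theorem 1. So each of the $2^{2^{\aleph_0}}$ free ultrafilters on $\mathbb N$ gives a different maximal SD space that omits $r$.

Finally, such an $r$ exists, because $W^\sharp$ is an SD space and, by Lemma 2, $\mathbb R^I$ is not. □

**Corollary 1** *If $U\cap J(U)$ is an obstruction, then $W^\sharp=[U]$. This hypothesis holds if the finite support dual does not attain $OV(b)$ and the feasible set has an interior point. If also $b\in W$, then $W^\sharp=W$.*

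**Proof:** For $V=U\cap J(U)$ we have $h_V\in J(U)$, so $[U+\mathbb Rh_V]=[U]$. If the feasible set has an interior point, the nonnegative functions $Ax-b$ span $U$, so $U\cap J(U)=U$. □

The next result explains why the familiar sequence spaces are not maximal.

**Proposition 1** *Suppose that $I$ is countable and the finite support dual does not attain $OV(b)$. Then no maximal SD space is an analytic subset of $\mathbb R^I$ with the product topology. In particular, none is a Borel set.*

**Proof:** Let $M$ be an analytic maximal SD space and put $Q=M+\mathbb R^I_+$. If $r\notin M$, Lemma 1(ii) shows that $M+\mathbb Rr$ has a nonnegative element outside $M$. Hence $Q\cup(-Q)=\mathbb R^I$, while $Q\cap(-Q)=[M]=M$.

The convex cone $Q_0=Q\cap\overline M$ is therefore nonmeager in the Polish group $\overline M$. It is analytic, so it has the Baire property [8]. By Pettis' theorem [10], the sum of two nonmeager sets with the Baire property has an interior point. So $Q_0$ has an interior point in $\overline M$. Since $Q_0$ is invariant under translation by the dense subspace $M$, we get $Q_0=\overline M$, and hence $M=\overline M$.

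By Lemma 3, $M$ contains $h_V$ for an obstruction $V$. For an escape function $\nu$, it then contains every $h_V\min\{\nu,m\}$ and their limit $h_V\nu$. This contradicts Lemma 2. □

**Remark 1** *The proof of Lemma 2 uses the facial reduction idea of Borwein and Wolkowicz [6]. Its conclusion generalizes Lemma 3.1 of Basu et al. [3], by which the limit functional has no positive extension to $\mathbb R^{\mathbb N}$. The sequences in Theorem 1 are optimal solutions of the asymptotic dual, which Zhang [11, Proposition 1] uses to define functionals on $U$ and $W$. In form, Theorem 2 resembles Krull's description of an integral closure as an intersection of valuation rings.*

## 3 Maximal constraint spaces with few nonnegative elements

In this section we enlarge a space $X$ without enlarging $J(X)$. The functions we add change sign. They are chosen so that any further nonnegative function brings with it a function forbidden by Lemma 2.

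Let $X$ be a finite-dimensional SD space. The span of its nonnegative elements has a basis of nonnegative elements. Their sum $H$ satisfies $J(X)=L(H)$, and we call it a *unit* of $X$. Write
$$L=L(H),\qquad P=\{i\mid H(i)>0\},\qquad I_0=I\setminus P.$$
Say that $y$ is *$H$-unbounded on $S$* if there is no $C$ with $y\le CH$ on $S$. We omit $S$ when $S=I$. For a subspace $Y\supseteq X$,
$$J(Y)=L\iff\text{every element of }Y\setminus L\text{ is $H$-unbounded}. \tag{5}$$
Indeed, if $y\in Y$ and $y\le CH$, then $CH-y\in J(Y)$. For the converse, apply the right-hand side to $-y$ for $y\ge0$.

A function with values in $[1,\infty)$ is *proper* if all its sublevel sets are finite.

**Lemma 5** *Let $\Sigma$ be a $\sigma$-compact subset of $\mathbb R^I$ whose elements are $H$-unbounded on $S$. There are a countable set $F\subseteq S$ and a proper function $\rho$ on $F$ such that no $y\in\Sigma$ is bounded above on $F$ by a multiple of $H\rho$. For every $\nu:I\to[1,\infty)$, some $g\in G$ satisfies $g(\nu)\le\rho$ on $F$.*

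**Proof:** Write $\Sigma$ as an increasing union of compact sets $\Sigma_m$. There is a finite set $F_m\subseteq S$ such that each $y\in\Sigma_m$ has $y(i)>m^2H(i)$ for some $i\in F_m$. Take $F=\bigcup F_m$ and $\rho(i)=\min\{m\mid i\in F_m\}$. For $y\in\Sigma$ and all large $m$, some $i\in F$ then has $y(i)>mH(i)\rho(i)$.

For the last claim, take $g(t)=\min\{t,\ \inf\{\rho(i)\mid i\in F,\ \nu(i)\ge t\}\}$. It is unbounded because $\rho$ is proper. □

**Lemma 6** *Let $X'\supseteq X$ be finite-dimensional with $J(X')=L$. Let $j\in I_0$ and $\nu:I\to[1,\infty)$. There are $g\in G$ and a space $X''$, equal to $X'$ or to $X'+\mathbb R(\delta_j-Hg(\nu))$, such that $J(X'')=L$ and $Hg(\nu)\in J(X''+\mathbb R\delta_j)$.*

**Proof:** Since $\delta_j\notin L$, every element of $\delta_j+X'$ is $H$-unbounded. Apply Lemma 5 to this set with $S=I$, and put $z=Hg(\nu)$. Then every element of $\delta_j-z+X'$ is $H$-unbounded.

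If the same holds for $z-\delta_j+X'$, then $X''=X'+\mathbb R(\delta_j-z)$ works, by (5). Otherwise $z\le\delta_j+\xi$ for some $\xi\in X'$, and $X''=X'$ works. □

The following construction uses two standard tools, maximal almost disjoint families and Hausdorff's maximal chains of growth rates.

**Lemma 7** *Let $\nu:I\to[1,\infty)$, and let $\rho$ be a proper function on $F\subseteq I$ with $\nu\le\rho$ on $F$. There is a family of pairs $(w_\alpha,g_\alpha)\in\mathbb R^I\times G$, with each $w_\alpha$ supported in $P$, that has the following properties.*

*(a) For every unbounded $r:P\to[0,\infty)$, some $\alpha$ satisfies $|w_\alpha|\le r$ on $P$.*

*(b) If $(t_\alpha)$ has finite nonempty support, then $\sum t_\alpha w_\alpha$ and $\sum t_\alpha(w_\alpha-g_\alpha(\nu))$ are unbounded above on $P$.*

*(c) $|w_\alpha|\le\rho$ and $g_\alpha(\nu)\le\rho$ on $F$.*

**Proof:** Write $f\ll f'$ if $\log f(t)=o(\log f'(t))$ as $t\to\infty$. Let $\mathcal C$ be a maximal $\ll$-chain in $\{f\in G\mid f(t)\le t\text{ for all }t\}$. For every $f^*\in G$, the ratio $f^*/f$ is unbounded for some $f\in\mathcal C$. Otherwise $\min\{t,1+\log f^*(t)\}$ could be added below the whole chain.

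Let $\mathcal T$ be a maximal family of countably infinite subsets of $P$ with pairwise finite intersections. For $T\in\mathcal T$, choose a proper function $\nu_T\ge\nu$ on $T$ that equals $\rho$ on $T\cap F$. Assign distinct exponents $\theta_B\in(1/2,1)$ to the infinite subsets $B$ of $T$. For each such $B$, choose $\sigma_B:I\to\{0,1,-1\}$ with support $B$ that takes each sign infinitely often. Note that $B$ determines $T$. For $\alpha=(B,f)$ with $f\in\mathcal C$, put
$$w_\alpha=\sigma_B\,f(\nu_T)^{\theta_B}\ \text{ on }B,\qquad w_\alpha=0\ \text{ off }B,\qquad g_\alpha=\sqrt f .$$
Property (c) is immediate.

For (a), choose distinct points of $P$ along which $r$ tends to infinity. Some $T\in\mathcal T$ contains infinitely many of them. Then
$$f^*(t)=\max\big(\{1\}\cup\{r(i)\mid i\in T,\ \nu_T(i)\le t\}\big)$$
belongs to $G$. Choose $f\in\mathcal C$ with $f^*/f$ unbounded. The set $B=\{i\in T\mid r(i)\ge f(\nu_T(i))\}$ is infinite, since otherwise $f^*$ would be at most a multiple of $f$. So $\alpha=(B,f)$ works.

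For (b), consider the indices with $t_\alpha\ne0$. Choose $\alpha=(B,f)$ among them with the largest $f$ and, subject to this, the largest $\theta_B$. Let $i$ run through $B\subseteq T$, so that $\lambda(i)=f(\nu_T(i))^{\theta_B}\to\infty$. Let $\gamma=(B',f')$ be another index in the sum. If $B'\not\subseteq T$, then $w_\gamma(i)=0$ eventually. If $B'\subseteq T$, then either $f'\ll f$, or $f'=f$ and $\theta_{B'}<\theta_B$, and so $w_\gamma(i)=o(\lambda(i))$.

Also $g_\gamma(\nu(i))\le g_\gamma(\nu_T(i))=o(\lambda(i))$ for every index $\gamma$ in the sum, including $\alpha$. Both sums in (b) therefore equal $(t_\alpha\sigma_B(i)+o(1))\lambda(i)$, which is unbounded above. □

**Theorem 3** *Suppose that the finite support dual does not attain $OV(b)$, and let $X$ be a finite-dimensional SD space. There is a maximal SD space $M\supseteq X$ with $J(M)=J(X)$ if and only if $U\cap J(X)$ is an obstruction.*

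**Proof:** By Lemma 3, every maximal SD space $M$ contains $h_V$ for an obstruction $V$. Then $V\subseteq U\cap J(M)$, which proves necessity.

For sufficiency, let $\nu$ be an escape function for the unit $H$. Since $X$ is an SD space, $L$ carries a positive functional that agrees with $\varphi$ on $U\cap L$. So every escape function for $H$ is unbounded on $P$.

*Step 1.* For each set $O$ in a countable base of the dual of $X$, consider $\{i\in I_0\mid e_i\in O\}$. Select all its points if it is finite, and a countably infinite subset otherwise. The selected points form a countable set $D\subseteq I_0$. If $\xi\in X$ is positive at some $i\in I_0\setminus D$, then $\xi$ is positive at infinitely many points of $D$. To see this, take $O$ with $e_i\in O\subseteq\{e\mid e(\xi)>0\}$.

*Step 2.* Apply Lemma 6 successively to the points of $D$, starting from $X$, and let $X_\infty$ be the union of the resulting spaces. Then $J(X_\infty)=L$. For each $j\in D$, the space $J(X_\infty+\mathbb R\delta_j)$ contains $H$ times an escape function.

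Each $y\in X_\infty$ agrees on $I_0$ with an element of $X$, except at finitely many points of $D$. By Step 1, if $y\le0$ on $D$, then $y\le0$ on $I_0$. Together with (5), this shows that every element of the $\sigma$-compact set $X_\infty\setminus L$ is $H$-unbounded on $P\cup D$. Lemma 5 gives $F\subseteq P\cup D$ and $\rho$ for this set. Replacing $\nu$ by a suitable $g(\nu)$, we may assume $\nu\le\rho$ on $F$.

*Step 3.* Take the family of Lemma 7. Let $Y$ be spanned by $X_\infty$, all the functions $H(w_\alpha-g_\alpha(\nu))$, and the functions $\delta_i-H\nu$ for $i\in I_0\setminus D$. We show that $J(Y)=L$. Suppose that
$$y=\xi+\sum_\alpha t_\alpha H(w_\alpha-g_\alpha(\nu))+\sum_i s_i(\delta_i-H\nu)\le CH,\qquad\xi\in X_\infty .$$
On $F$, both sums are bounded in absolute value by a multiple of $H\rho$. The choice of $F$ forces $\xi\in L$. Evaluating at $i\in I_0\setminus D$ now gives $s_i\le0$. Consequently
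$$\sum_\alpha t_\alpha(w_\alpha-g_\alpha(\nu))+\Big(\sum_i|s_i|\Big)\nu$$
is bounded above on $P$. By Lemma 7(b), all $t_\alpha$ vanish. Since $\nu$ is unbounded on $P$, all $s_i$ vanish too. So $y\in L$, and (5) applies.

*Step 4.* The condition $J(\cdot)=L$ is preserved under unions of chains. By Zorn's lemma there is a space $M\supseteq Y$ that is maximal subject to $J(M)=L$. It is an SD space by Lemma 1(ii).

Any space $M'\supsetneq M$ contains some $r\ge0$ outside $L$. If $r(i)>0$ for some $i\in I_0$, then $\delta_i\in[M']$. By Step 2 or Step 3, $[M']$ then contains $H$ times an escape function. Otherwise $r/H$ is unbounded on $P$, so $Hw_\alpha\le r$ for some $\alpha$, and
$$0\le Hg_\alpha(\nu)\le r-H(w_\alpha-g_\alpha(\nu))\in M'.$$
In both cases Lemma 2 shows that $M'$ is not an SD space. □

**Corollary 2** *Suppose that $b\in W$ and the finite support dual does not attain $OV(b)$. There is a maximal SD space $M$ with $\{r\in M\mid r\text{ is feasible}\}=W$ if and only if $U\cap J(U)$ is an obstruction. In particular, one exists if the feasible set has an interior point. Such an $M$ is a DP space exactly when $W$ is.*

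**Proof:** Every maximal SD space $M$ contains $W=[U]$. If $J(M)=J(U)$ and $r\in M$ satisfies $r\le Ax$, then $Ax-r\in J(U)$, so $r\in W$. Conversely, suppose that the feasible elements of $M$ lie in $W$. If $r\in M$ is nonnegative, then $-r$ is feasible, so $r\in J(U)$. Thus $J(M)=J(U)$. Now apply Theorem 3 with $X=U$, and Corollary 1.

If $d\in M$ and $b+d$ is feasible, then $d\in W$. So the last claim follows from Lemma 1(ii). □

We turn to dual pricing. Our only assumption here is that $OV(b)$ is finite.

**Theorem 4** *A maximal DP space exists.*

**Proof:** Consider all $d$ such that $b+d$ is feasible and $U+\mathbb Rd$ is a DP space. For each of them there is a unique positive extension $\varphi_d$ of $\varphi$ to $U+\mathbb Rd$ that prices $d$. If every $\varphi_d$ is represented by an element of $\mathbb R^{(I)}_+$, then the union of a chain of DP spaces is a DP space. Since $U$ is a DP space, Zorn's lemma finishes the proof.

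Otherwise, fix $d$ for which $\varphi'=\varphi_d$ has no such representation, and put $U'=U+\mathbb Rd$. Our earlier results apply to the pair $(U',\varphi')$. Indeed, it is the pair $(U,\varphi)$ of a program with right-hand side zero, columns spanning $U'$, and costs given by $\varphi'$. We call the SD spaces of this pair *SD$'$ spaces*.

By Lemma 3, there is an obstruction $V_1$ for this pair such that $X_1=U'+\mathbb Rh_{V_1}$ is an SD$'$ space. Let $H$ be a unit of $X_1$, let $L$ and $P$ be as above, and put $V=U'\cap L$. Then $V\supseteq V_1$ and $[X_1]=U'+L$. Theorem 3 gives a maximal SD$'$ space $M\supseteq X_1$ with $J(M)=L$.

*Step 1: a special extension of $\varphi'$.* Let $K$ be the closure of $\{e_i/H(i)\mid i\in P\}$ in the dual of $V$. It is compact. If $\psi_0$ is a positive extension of $\varphi'$ to $X_1$, then $\varphi'(u)\le\psi_0(H)\max_{\kappa\in K}\kappa(u)$ for $u\in V$. Hence $\varphi'|_V\in\psi_0(H)\operatorname{conv}K$. By Carathéodory's theorem, $\varphi'|_V=\sum_j\lambda_j\kappa_j$ with $\lambda_j>0$ and linearly independent $\kappa_j\in K$.

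Choose $u_0\in V$ with $\kappa_j(u_0)=1$ for all $j$, and put $\eta=(H-u_0)^+$. Each $\kappa_j$ is the limit of $e_i/H(i)$ along some ultrafilter $p_j$ on $P$. The functional
$$\psi(r)=\sum_j\lambda_j\lim\nolimits_{p_j}\frac{r(i)}{H(i)}\qquad(r\in L)$$
is positive, agrees with $\varphi'$ on $V$, and has $\psi(\eta)=0$. By Lemma 1(iii), we may regard $\psi$ as a positive extension of $\varphi'$ to $[X_1]$.

*Step 2: a DP space $X$ with $[X]=[X_1]$, such that $[Y]$ is an SD$'$ space for every DP space $Y\supseteq X$.* Choose $x_0$ with $s_0=Ax_0-b-d\ge0$, and put $s=s_0+\eta$. Since $s_0$ and $\eta$ lie between $0$ and $s$, and $0\le H\le u_0+\eta$, we have $[U+\mathbb Rs]=[X_1]$.

If $s\in[U]$, take $X=U'$. Then $[X]=[X_1]$. For a DP space $Y\supseteq X$, a functional that prices $d$ on $Y$ extends $\varphi'$, and it extends positively to $[Y]$.

If $s\notin[U]$, take $X=U+\mathbb Rs$. Let $d_1=u-ts$ with $u\in U$ and $b+d_1$ feasible. Then $t\ge0$, since otherwise $s\in[U]$. The function $d_2=u-ts_0$ lies in $U+td$, so $\varphi'$ prices it by (3). Since $d_1=d_2-t\eta\le d_2$, for small $\epsilon\ge0$ we have
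$$\psi(b+\epsilon d_1)\le OV(b+\epsilon d_1)\le OV(b+\epsilon d_2)=\psi(b+\epsilon d_2)=\psi(b+\epsilon d_1).$$
Thus $\psi$ prices $d_1$, and $X$ is a DP space.

Still in this case, let $Y\supseteq X$ be a DP space. The function $d-\eta=Ax_0-b-s$ lies in $X$, and $b+d-\eta$ is feasible. Let $\psi_1$ price $d-\eta$ on $Y$, and extend $\psi_1$ positively to $[Y]$. Since $\psi$ also prices $d-\eta$,
$$\psi_1(d)\ge\psi_1(d-\eta)=\psi(d-\eta)=\varphi'(d).$$
Weak duality at $b+\epsilon d$ gives the reverse inequality. So $\psi_1$ extends $\varphi'$, and $[Y]$ is an SD$'$ space.

*Step 3.* Write $M=[X]\oplus Z$ and put $Y_0=X\oplus Z$. Then $[Y_0]=M$ and $J(Y_0)=J(X)=L$. If $d_1\in Y_0$ and $b+d_1\le Ax$, then $Ax-b-d_1\in Y_0\cap L\subseteq X$, so $d_1\in X$. By Lemma 1(ii), $Y_0$ is a DP space.

For every DP space $Y\supseteq Y_0$, Step 2 shows that $[Y]$ is an SD$'$ space containing $M$, so $[Y]=M$. Hence every pricing functional on $Y$ extends positively to $M$. It follows that the union of a chain of DP spaces containing $Y_0$ is a DP space. Zorn's lemma now gives a maximal one. □

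For a finite program, every constraint space lies in the largest one, $\mathbb R^I$. In the semi-infinite case, even the weaker statement with maximal spaces fails.

**Theorem 5** *If the finite support dual does not attain $OV(b)$, then some SD space is contained in no maximal SD space.*

**Proof:** Lemmas 2, 3, and 4 give an obstruction $V$ and a $\Delta$-sequence $(v^m)$ that converges on $U+\mathbb Rh_V$ to an extension of $\varphi$. By the proof of Theorem 1, we may assume that every $S_m$ is nonempty. The function
$$h'=\sum_m\frac{1_{S_m}}{m\langle v^m,1_{S_m}\rangle}$$
satisfies $\langle v^m,h'\rangle=1/m$. So $X=U+\mathbb Rh_V+\mathbb Rh'$ is an SD space. Its unit $H$ is positive on every $S_m$, and $\langle v^m,H\rangle$ is bounded.

Let $\nu$ be an escape function for $H$. Apply Lemma 6 to the finitely many points of $R\cap I_0$ to obtain a finite-dimensional space $X'$ with $J(X')=L$. Then apply Lemma 5 to $X'\setminus L$ with $S=I$. Replace $\nu$ by $g(\nu)$, where $g$ is the minimum of the finitely many elements of $G$ obtained in these steps. We then have $\nu\le\rho$ on $F$ and
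$$H\nu\in J(X'+\mathbb R\delta_i)\qquad(i\in R\cap I_0). \tag{6}$$

Partition $\mathbb N$ into infinite sets $K_1,K_2,\dots$, and put $D_k=\bigcup_{m\in K_k}S_m$. Define
$$\tau_k=\min\{\sqrt\nu,\,j\}\ \text{ on }D_j\text{ for each }j\ge k,\qquad\tau_k=\sqrt\nu\ \text{ elsewhere}.$$
Take the family of Lemma 7. Let $Y$ be spanned by $X'$ and all the functions $H(w_\alpha-\tau_k)$ for which $w_\alpha$ is supported in $D_k$. Each $\alpha$ occurs with at most one $k=k(\alpha)$.

We first show that $Y$ is an SD space. Suppose that $\xi+\sum t_\alpha H(w_\alpha-\tau_{k(\alpha)})\le CH$ with $\xi\in X'$. Restricting to $F$ gives $\xi\in L$. If some $t_\alpha\ne0$, let $k$ be the largest $k(\alpha)$ with $t_\alpha\ne0$. On $D_k$, the functions $\tau_1,\dots,\tau_k$ are bounded, and the $w_\alpha$ with $k(\alpha)<k$ vanish. So $\sum_{k(\alpha)=k}t_\alpha w_\alpha$ is bounded above on $D_k$ and zero elsewhere, contrary to Lemma 7(b). By (5), $J(Y)=L$, so $Y$ is an SD space.

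Suppose that $M\supseteq Y$ is a maximal SD space, and let $\psi$ be a positive extension of $\varphi$ to $M$. For $m\ge k^2$,
$$1_{\{\nu>m\}}\le\tau_1/k+\tau_k/\sqrt m .$$
If $M$ contained every $H\tau_k$, this would give $\inf_m\psi(H1_{\{\nu>m\}})=0$. So $z=H\tau_k\notin M$ for some $k$. Since $M=[M]$, no element of $M$ dominates $z$.

Let $0\le r\le y+Cz$ with $y\in M$ and $C\ge0$. We claim that $r/H$ is bounded on $D_k$ and that $r$ vanishes on $R\cap I_0$.

If $r/H$ is unbounded on $D_k$, apply Lemma 7(a) to $r1_{D_k}/((C+1)H)$. This gives $w_\alpha$ supported in $D_k$ with $(C+1)Hw_\alpha\le r$. Hence
$$z\le y-(C+1)H(w_\alpha-\tau_k)\in M,$$
which is impossible.

If $r(i)>0$ for some $i\in R\cap I_0$, then $\delta_i\in[M+\mathbb Rz]$. By (6), $H\nu\le y'+C'z$ for some $y'\in M$ and $C'\ge0$. Since $(C'+1)\tau_k\le\nu+(C'+1)^2$, we get $z\le y'+(C'+1)^2H\in M$, which is again impossible.

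The claim shows that $r$ is at most a multiple of $H$ on $R\cup D_k$. So $\langle v^m,r\rangle$ is bounded for $m\in K_k$. For a free ultrafilter $p$ containing $K_k$, the functional $\lim_p\langle v^m,\cdot\rangle$ is therefore finite and positive on $J(M+\mathbb Rz)$, and it agrees with $\varphi$ on $U$. By Lemma 1(iii), $M+\mathbb Rz$ is an SD space. This contradicts the maximality of $M$. □

**Remark 2** *Zorn's lemma always extends a dual optimal solution to a positive functional that has no further positive extension. Theorem 5 shows that the domain of such a functional need not be a maximal SD space: a different dual solution may exist on a larger space.*

## 4 Revisiting the space $W$ in examples

**Example 1** (Example 5.16 in [4], Example 4 in [11])
$$\inf\ x_1\quad\text{subject to}\quad x_1+x_2/i^2\ge 2/i,\quad i\in\mathbb N.$$
Here $W=l_\infty$, and $OV(r)=\limsup r(i)$ for bounded $r$. The finite support dual is infeasible, and the feasible set has an interior point. By Corollary 1, the safe functions are exactly the bounded sequences.

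Theorem 1 applies with $v^m=\delta_m$, and $M_p$ consists of the sequences that are bounded on some set in $p$. No $M_p$ is a DP space. To see this, let $K\notin p$ be infinite, and let $\psi$ be a positive extension of $\varphi$ to $M_p$. Since $\psi(a^2)=0$, the functional $\psi$ vanishes on finitely supported sequences. The sequence $r(i)=i1_K(i)$ lies in $M_p$, so $k\psi(1_K)\le\psi(r)$ for all $k$. Thus $\psi(1_K)=0$, whereas $OV(b+\epsilon1_K)=\epsilon$.

On the other hand, $W$ is a DP space [11, Example 4]. By Corollary 2, some other maximal SD space is a DP space.

**Example 2**
$$\inf\ x_2\quad\text{subject to}\quad x_1+ix_2\ge0,\quad i\in\mathbb Z.$$
The feasible set is the ray $x_1\ge0$, $x_2=0$. We have $\varphi(a^1)=0$, $\varphi(a^2)=1$, and $b=0\in W=l_\infty+\mathbb Ra^2$.

The space $U$ is an obstruction, because $\langle v,a^1\rangle=0$ forces $v=0$. No line in $U$ is one: $\varphi$ vanishes on $a^1$, and each $a^2+ta^1$ takes a positive value. By (4),
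$$W^\sharp=\{r\mid r(i)=O(1+|i|)\}\supsetneq W.$$
In particular, the feasible right-hand side $r(i)=-|i|$ lies outside $W$ but belongs to every maximal SD space. So the interior point assumption cannot be dropped from Corollaries 1 and 2.

For feasible $r\in W^\sharp$, the feasible values of $x_2$ form an interval with left endpoint $\limsup_{i\to+\infty}r(i)/i$. This number is $OV(r)$. It is attained by the dual solution $y\mapsto\lim_py(i)/i$ for a suitable free ultrafilter $p$ on the positive integers. Hence strong duality holds on $W^\sharp$ for every feasible right-hand side, and $W^\sharp$ is a DP space for $b=0$.

**Example 3** Take two copies of Example 2 on disjoint index sets, with variables $(x_1,x_2)$ and $(x_3,x_4)$ and objective $x_2+x_4$. Both $\operatorname{span}(a^1,a^2)$ and $\operatorname{span}(a^3,a^4)$ are obstructions. The corresponding spaces in (4) enlarge $W$ on different copies, so $W^\sharp=W$.

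However, $U\cap J(U)=\operatorname{span}(a^1,a^3)$ is not an obstruction. By Corollary 2, every maximal SD space contains a feasible right-hand side outside $W$, although no such right-hand side is common to all of them.

## 5 Conclusions

For a semi-infinite linear program with a finite optimal value, we have shown that maximal constraint spaces exist both for strong duality and for dual pricing. A largest space with strong duality exists exactly when the finite support dual attains the primal value. In every case, the intersection of the maximal spaces with strong duality is the space $W^\sharp$ in (4), and it is the largest space that can be added to every space with strong duality. It equals Zhang's space $W$ when the finite support dual does not attain the primal value, $b\in W$, and the feasible set has an interior point. It can be larger without an interior point. We have not determined the intersection of the maximal spaces with dual pricing.
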